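# Connected k-Median with Disjoint Clusters: A Constant Factor Against Well-Connected Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the connected $k$-median problem, $n$ points of a metric space must be divided into $k$ clusters that are connected in a given graph, which is unrelated to the metric. With disjoint clusters, the problem is NP-hard to approximate within $n^{1-\varepsilon}$. We show that this hardness disappears if we compete only with clusterings whose clusters are well connected.

For every graph, metric and $k$, our randomized polynomial-time algorithm returns $k$ disjoint connected clusters whose cost is within a constant factor of the best partition into at most $k$ clusters that are $\lambda$-vertex-connected, provided such a partition exists. Here $\lambda$ is a fixed, large power of $\log n$ and does not depend on $k$. If $\lambda$ is only a small multiple of $\log n$, the task remains NP-hard within $n^{1-\varepsilon}$, even for $k=2$.

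As a consequence, on every feasible instance we can come within a constant factor of the ordinary optimum with disjoint clusters that are connected up to gaps of polylogarithmically many hops.

## 1 Introduction

The $k$-median problem asks for $k$ centers that minimize the total distance from the points to their centers. Constant-factor approximations have been known since the work of Charikar et al. [4]. Many applications also supply relations between the points, such as ties in a social network or borders on a map, and require every cluster to be connected through these relations. This constraint was studied for $k$-center by Ge et al. [10] and Drexler et al. [7], and for $k$-median by Gupta et al. [12] and Eube et al. [8].

**Definition 1 (Connected $k$-median, disjoint clusters).** The input is a set $V$ of $n$ points, a metric $d$ on $V$ (distinct points may have distance zero), an undirected graph $G=(V,E)$ and an integer $k\le n$. A solution is a partition $V_1,\dots,V_k$ of $V$ with centers $c_i\in V_i$ such that every $G[V_i]$ is connected. Its cost is $\sum_i\sum_{v\in V_i}d(v,c_i)$. The minimum cost is denoted by $\mathrm{OPT}$.

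Eube et al. [8] asked whether this problem can be approximated on general graphs. They proved hardness within $n^{1-\varepsilon}$ for $k=2$, and observed that a factor of $O(n\log^2k)$ is achievable. Two routes around the lower bound have been taken.

- *Restrict the graph.* There are exact algorithms for trees [8] and for bounded treewidth [9].
- *Let clusters overlap.* Eube et al. obtain an $O(k^2\log n)$-approximation for this variant. Chatterjee, Rezvan and Vakilian [5] obtain a factor of $O(\log^2n)$ with $O(k\log n)$ centers.

We keep both general graphs and disjoint clusters. In the hard instances of [8], the optimal clusters are fragile: deleting one vertex cuts off many others. Communities are usually expected to be more cohesive, and vertex connectivity is an established measure of cohesion [13]. This suggests the following question.

> Can we find disjoint connected clusters that are nearly as cheap as the best well-connected clusters?

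**Definition 2 (Well-connected optimum).** A graph is *$\lambda$-connected* if it has more than $\lambda$ vertices and stays connected after deleting any set of fewer than $\lambda$ vertices. We write $\mathrm{OPT}_\lambda$ for the minimum cost of a partition into at most $k$ clusters that induce $\lambda$-connected subgraphs, and set $\mathrm{OPT}_\lambda=\infty$ if there is none.

### 1.1 Our results

| Disjoint clusters connected in | Compared with | Factor |
|---|---|---|
| $G$ | $\mathrm{OPT}$ | $O(n\log^2k)$; hard within $n^{1-\varepsilon}$ [8] |
| $G$ | $\mathrm{OPT}_\lambda$, $\lambda=\lceil\alpha(\varepsilon)\log n\rceil$ | hard within $n^{1-\varepsilon}$ (Theorem 4) |
| $G$ | $\mathrm{OPT}_\lambda$, $\lambda=\lceil\log n\rceil^{452}$ | $O(1)$ (Theorem 3) |
| $G^{\mathrm{polylog}\,n}$ | $\mathrm{OPT}$ | $O(1)$ (Corollary 5) |

*Table 1: Guarantees for general graphs. Logarithms are to base 2.*

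**Theorem 3.** *Let $\lambda=\lceil\log n\rceil^{452}$. There is a randomized polynomial-time algorithm that, on every instance with $\mathrm{OPT}_\lambda<\infty$, returns with high probability $k$ disjoint connected clusters of cost $O(\mathrm{OPT}_\lambda)$.*

This is a constant-factor approximation in the usual sense whenever some near-optimal solution has $\lambda$-connected clusters. In general $\mathrm{OPT}_\lambda$ can be much larger than $\mathrm{OPT}$. We have not optimized the exponent, and the result is asymptotic. The connectivity requirement cannot be lowered to $o(\log n)$:

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is an $\alpha>0$ such that, given an instance with $k=2$ and a number $\tau>0$, it is NP-hard to distinguish $\mathrm{OPT}_{\lceil\alpha\log n\rceil}\le\tau$ from $\mathrm{OPT}\ge n^{1-\varepsilon}\tau$.*

Theorem 3 also gives a guarantee that needs no connectivity assumption. Let $G^t$ join all vertices that are at most $t$ hops apart in $G$.

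**Corollary 5.** *On every feasible instance, a randomized polynomial-time algorithm finds with high probability a partition of cost $O(\mathrm{OPT})$ into at most $k$ clusters that are connected in $G^t$, where $t=\log^{O(1)}n$.*

Our rounding procedure also solves a promise version of the vertex-disjoint Steiner trees problem, and hence of vertex-disjoint paths, for any number of terminal sets.

**Corollary 6.** *Let $\lambda$ be as in Theorem 3. Suppose that given sets $T_1,\dots,T_k\subseteq V$ are contained in unknown, pairwise vertex-disjoint $\lambda$-connected subgraphs $H_1,\dots,H_k$. Then pairwise vertex-disjoint trees containing $T_1,\dots,T_k$ can be found with high probability in polynomial time.*

**Techniques and related work.** Censor-Hillel, Ghaffari and Kuhn [3] showed that a small random vertex sample of a highly connected graph is a connected dominating set. Reserving a separate sample for each cluster would require connectivity that grows with $k$. Ordinary randomized rounding of flows, on the other hand, makes the clusters overlap. We use two new ingredients.

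1. The paths inside a random sample can be decomposed recursively into few pieces, so that every cut vertex is unpredictable given the endpoints of the path being cut. This property can be expressed by a linear program of polynomial size.
2. The program can be rounded level by level. Each level loses a factor of only $1+o(1/\log n)$, and each cluster leaves almost all options of the other clusters intact.

The first ingredient borrows the idea of fixing overly likely elements from work on spread families [1] and density-restoring partitions [11]. Bamas, Li and Rohwedder [2] also round programs over recursive decompositions, but allow packing constraints to be violated. Our choice of centers follows the outline of [4], as does [8], and uses a doubly stochastic relaxation as in [14].

The closest earlier results on disjoint routing that we know are the following. Rao and Zhou [15] give a polylogarithmic approximation for edge-disjoint paths when the edge connectivity is $\Omega(\log^5n)$. Cheriyan and Salavatipour [6] pack element-disjoint Steiner trees on one common terminal set.

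### 1.2 Outline

Section 2.1 introduces the linear constraints and Section 2.2 rounds them. Section 2.3 chooses the centers and proves Theorem 3. Section 2.4 derives the corollaries. The two technical lemmas are proved in Appendices A and B, and Theorem 4 in Appendix C.

## 2 Disjoint Connected k-Median Problem

We assume that $n$ exceeds a large constant, since smaller instances can be solved by enumeration. Put $L=\lceil\log n\rceil$, $h=L^4$ and

$$\sigma=h^{-5},\quad \gamma=h^{-28},\quad K=h^{30},\quad K'=h^{45},\quad q=h^{-55},\quad p=h^{-56},\quad \lambda=h^{113}.$$

For $g:V\to\mathbb R$ we write $g(S)=\sum_{u\in S}g(u)$.

We use two standard Chernoff bounds for variables $X_i\in[0,b]$ that are revealed one at a time. If their conditional expectations always sum to at most $\mu$, then

$$\Pr\Big[\sum_i X_i>2\mu+hb\Big]\le e^{-h}.\tag{1}$$

If they always sum to at least $\mu$, then

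$$\Pr\Big[\sum_i X_i<\mu-t\Big]\le e^{-t^2/(2b\mu)}.\tag{2}$$

An error probability of $e^{-\Omega(h)}$ survives a union bound over polynomially many events.

### 2.1 The Connectivity Constraints

A *link of level $t\in\{1,\dots,L\}$* is an unordered pair of distinct vertices, tagged with $t$. It stands for a path of $G$ that has not been chosen yet. The links of level $0$ are the edges of $G$.

A *short path* is a simple path of at most $h$ links. For a flow or distribution $f$ on short paths, $f(u)$ is the weight of the paths with inner vertex $u$, and $f(e)$ is the weight of the paths that use the link $e$.

For a *root* $c\in V$, let $\mathcal P_c$ be the set of vectors $y\in[0,1]^V$ for which there are numbers $x_e\ge0$, one for each link of positive level, and flows as follows.

- **(P1)** For every $v\ne c$ there is a $v$–$c$ flow $f_v$ of value $y_v$. It uses short paths whose first link has level $0$ and whose other links have level $L$. It satisfies $f_v(u)\le q\min\{y_v,y_u\}$ for all $u$, and $f_v(e)\le x_e$ for all links $e$ of level $L$.
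- **(P2)** For every link $e$ of level $t\ge1$ there is a flow $f_e$ of value $x_e$ between its ends. It uses short paths of links of level $t-1$, and $f_e(u)\le qx_e+n^{-11}$ for all $u$.
- **(P3)** We have $\sum_ef_e(e')\le x_{e'}$ for all links $e'$ of positive level, and $\sum_ef_e(u)\le qy_u$ for all $u$.

These constraints have polynomial size. Each flow can be written in a layered network of depth $h$ in which no arc enters the source or leaves the sink. It then decomposes into at most $hn^2$ walks, and removing cycles from these walks preserves all constraints.

**Lemma 7.** *If $G[H]$ is $\lambda$-connected, $c\in H$ and $0\le\beta\le1$, then $\beta\mathbf 1_H\in\mathcal P_c$.*

The proof is in Appendix A.

### 2.2 Building Disjoint Cores

A *test* is a function $g:V\to[0,\gamma]$ with $g(V)\le3h$. Tests will measure which fraction of the options for some future choice is destroyed by a set of occupied vertices.

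A *request* consists of a root $c$, distinct *sources* $v_1,\dots,v_m\ne c$, and distributions $\mu_j$ on short paths from $v_j$ to $\{c,v_1,\dots,v_{j-1}\}$. We require that $\mu_j(u)\le4q$ for all $u$, and that every path in the support has probability at least $n^{-4}$. Let $Z$ consist of $c$ and the last vertices of all these paths.

**Lemma 8 (Linking lemma).** *From a request one can compute tests $g_1,\dots,g_m$, supported on the sources and the inner vertices of the paths, with the following property. Suppose we are given a set $U$ with $g_j(U)\le1/h$ for all $j$, and a list of at most $n^4$ tests. Then a randomized polynomial-time procedure fails with probability at most $n^{-5}$, and otherwise returns $B\subseteq V\setminus U$ and a set $F$ of links such that:*

- *(a) The links of $F$ inside $B\cup Z$ connect $B\cup Z$. Every $v_j$ is joined to $B\cup Z$ by a link of $F$ that is the first link of a path of $\mu_j$.*
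- *(b) $g(B)\le40h^{-4}$ for every test $g$ on the list.*

*Setting $B=F=\emptyset$ on failure, we also have:*

- *(c) $\Pr[u\in B]\le\sigma\cdot[u\text{ is a source}]+2\min\{\sum_j\mu_j(u),\,2K'\max_j\mu_j(u)\}$.*
- *(d) $\Pr[e\in F]\le(1+4/h)\sum_j\mu_j(e)$. If $e$ is never a first link, then also $\Pr[e\in F]\le4hK\max_j\mu_j(e)$.*

The proof is in Appendix B.

Now fix vectors $y^c\in\mathcal P_c$ for some roots $c$, together with their flows. We turn each flow $f_v$ or $f_e$ of positive value into a distribution $\mu_v$ or $\mu_e$ by normalizing it, deleting the paths of probability below $n^{-4}$, and normalizing again. The second normalization costs a factor of at most $1+1/h$. A link is *rare* (for $c$) if $x_e<n^{-10}$. If $e$ is not rare, then (P2) gives $\mu_e(u)\le3q$.

A *group* is a pair $\varphi=(c,\theta)$ with $n^{-3}\le\theta\le1$. Its *members* and its *load* are

$$S_\varphi=\{v:y^c_v\ge\theta\},\qquad \ell_\varphi(u)=\sigma\cdot[u\in S_\varphi]+h^{-7}y^c_u/\theta .$$

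A *core* of $\varphi$ is a set $B$ such that $G[B\cup\{c\}]$ is connected and every member lies in $B\cup\{c\}$ or has a neighbor there. The *initial request* of $\varphi$ has the sources $S_\varphi\setminus\{c\}$ and the distributions $\mu_v$.

Fix at most $n^2$ groups. Let $\mathcal T$ consist of the tests $g_j$ of their initial requests, and of the tests $u\mapsto\mu_e(u)$ for all roots and all links of positive level that are not rare. Then $|\mathcal T|\le n^4$. A test that belongs to the root $c$ vanishes wherever $y^c$ does.

**Lemma 9.** *Let $\varphi=(c,\theta)$ be one of the groups, let $c\in U$, and suppose $g(U)\le1/h$ for all $g\in\mathcal T$. With failure probability at most $n^{-3}$, one can compute a core $B\subseteq V\setminus U$ with $g(B)\le h^{-3}$ for all $g\in\mathcal T$. Moreover $\Pr[u\in B]\le\ell_\varphi(u)$, where $B=\emptyset$ on failure.*

*Proof.* Apply Lemma 8 to the initial request, with the list $\mathcal T$. Here $Z=\{c\}$ and first links are edges of $G$. So every member other than $c$ has a neighbor in $B\cup\{c\}$, and this set is spanned by a tree of links of levels $L$ and $0$. By (P1), (c) and (d),

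$$\Pr[u\in B]\le\sigma\cdot[u\in S_\varphi]+8K'q\,y^c_u/\theta,$$

and a link $e$ of level $L$ is in the tree with probability at most $8hKx_e/\theta$.

For $t=L,\dots,1$ we now eliminate the links of level $t$. If the tree contains a rare link, we fail. Otherwise we form a request whose sources are the vertices of the tree other than $c$, with parents listed before their children. Let $e$ be the link from a source to its parent.

- If $e$ has level $0$, the distribution of the source consists of this link alone.
- Otherwise it is $\mu_e$, conditioned on having no inner vertex in $U$. This event has probability at least $1-1/h$.

No source or inner vertex lies in $U$, so Lemma 8 applies. We add the returned vertices to $B$. By (a), the enlarged set $B\cup\{c\}$ is spanned by a tree of returned links, which have levels $t-1$ and $0$. After the last round, $B$ is a core.

By (d), (P3) and induction, a link $e$ of level $t\ge1$ is used with probability at most

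$$(1+7/h)^{L-t}\cdot8hKx_e/\theta\le16hKx_e/\theta .$$

Hence a rare link appears with probability at most $Ln^2\cdot16hK\cdot n^{-7}\le n^{-4}$. By (c) and (P3), the probability that $u$ is newly added in one of the $L$ rounds is at most

$$\sum_e\frac{16hKx_e}{\theta}\cdot\frac{4f_e(u)}{x_e}\le\frac{64hKq\,y^c_u}{\theta}.$$

Finally, $(8K'+64hK)q\le h^{-7}$, and (b) gives $g(B)\le40(L+1)h^{-4}\le h^{-3}$. ∎

Call a sequence $\mathcal F$ of at most $n^2$ of the groups *sparse* if every $g\in\mathcal T$ satisfies

$$g(\text{roots of }\mathcal F)\le h^{-2}\qquad\text{and}\qquad\sum_{\varphi\in\mathcal F}\min\Big\{h^{-3},\ \sum_ug(u)\ell_\varphi(u)\Big\}\le3h^{-2}.$$

**Lemma 10.** *For a sparse sequence one can compute, with failure probability at most $2/n$, pairwise disjoint cores $B_\varphi$ that avoid all roots of the sequence. They satisfy $\Pr[u\in B_\varphi]\le\ell_\varphi(u)$.*

*Proof.* Start with $U$ equal to the set of roots. Apply Lemma 9 to one group after another, adding each core to $U$. Stop if a call fails or if some test has $g(U)>1/h$.

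Each $g(B_\varphi)$ lies in $[0,h^{-3}]$, and the conditional expectations of these values sum to at most $3h^{-2}$. By (1), $g(U)\le8h^{-2}<1/h$ holds throughout, except with probability $e^{-h}$. A union bound over tests and calls finishes the proof. ∎

### 2.3 Finding Centers

Fix a partition of cost $\mathrm{OPT}_\lambda$ and let $\Delta$ be the largest distance between two points of the same cluster. Then $\Delta\le\mathrm{OPT}_\lambda$, and we may try all candidates for $\Delta$. We solve

$$\begin{aligned}\min\ &\sum_{v,c}d(v,c)\,y^c_v\\ \text{s.t. }&\sum_cy^c_v=1\ \ \forall v,\qquad\sum_vy^c_v=1\ \ \forall c,\qquad\sum_cy^c_c\le k,\\ &y^c_v\le y^c_c\le1/\lambda\ \ \forall v,c,\qquad y^c\in\mathcal P_c\ \ \forall c,\qquad y^c_v=0\ \text{ if }d(v,c)>\Delta.\end{aligned}$$

Set $y^c_v=1/|H|$ if $v$ and $c$ lie in the same cluster $H$ of the fixed partition, and $y^c_v=0$ otherwise. By Lemma 7 this is feasible, and by the triangle inequality it costs at most $2\,\mathrm{OPT}_\lambda$. From now on $y$ is an optimal solution.

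**Groups.** For each $c$, let $\theta_1<\theta_2<\dots$ be the positive values taken by $y^c$, and let $\theta_0=0$. For every $\theta_i\ge n^{-3}$ we create the group $\varphi=(c,\theta_i)$ with *weight* $w_\varphi=\theta_i-\theta_{i-1}$.

The groups with root $c$ have total weight at most $y^c_c$. Those among them that contain $v$ have weight between $y^c_v-n^{-3}$ and $y^c_v$. The ratios $w_\varphi/\theta_i$ for one root sum to at most $1+3\ln n$, so

$$\sum_{\varphi\text{ with root }c}w_\varphi\,\ell_\varphi(u)\le2\sigma y^c_u.\tag{3}$$

**Radii.** Let $r\ge0$ be the unique solution of $r_v=\sum_cy^c_v\,(d(v,c)+r_c/2)$, and put $D(v,c)=d(v,c)+r_c$. Since $y$ is doubly stochastic,

$$\sum_vr_v\le4\,\mathrm{OPT}_\lambda,\qquad\sum_cy^c_vD(v,c)\le2r_v.\tag{4}$$

Let $a=200$, and call $c$ *near* $v$ if $D(v,c)\le ar_v$. By Markov's inequality, the groups containing $v$ whose root is not near $v$ have weight at most $1/100$.

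The *price* of a group with root $c$ is $\mathrm{pr}(\varphi)=\sum_u\ell_\varphi(u)D(u,c)$. By (3) and (4),

$$\sum_\varphi w_\varphi\,\mathrm{pr}(\varphi)\le4\sigma\sum_vr_v.\tag{5}$$

**Samples.** A *draw* returns $\varphi$ with probability $w_\varphi/k$, and nothing with the remaining probability. A *sample* consists of $hk$ independent draws. By (5), its expected total price is at most $\sum_vr_v$. It misses a fixed family of groups of weight at least $1/200$ with probability at most $e^{-h/200}$.

**Lemma 11.** *With high probability, three independent samples together with any one further group form a sparse sequence.*

*Proof.* Fix $g\in\mathcal T$. Summed over all draws, the expected $g$-value of the roots is at most $9h^2/\lambda$, and each root contributes at most $\gamma$. By (3), the terms of the second sparsity condition have total expectation at most $3h\cdot2\sigma\cdot3h=18h^{-3}$, and each is at most $h^{-3}$. Apply (1) to both sums. The further group adds at most $\gamma$ and $h^{-3}$, respectively. ∎

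The algorithm chooses sequences $\mathcal F_1,\mathcal F_2,\mathcal F_3$ as described below. Only then does it call Lemma 10, once, on all their groups. In particular, the choice of groups does not depend on the cores.

**Step 1: Covering the points.** Take a sample $\mathcal F_1$ and let $X$ be its set of roots. With high probability, every $v$ is a member of a group of $\mathcal F_1$ whose root is near $v$. Call this root $\pi(v)$.

With high probability we also have $\sum_{c\in X}y^c_v\le1/200$ for every $v$. This follows from (1), since each draw contributes at most $1/\lambda$ and the total expectation is at most $h/\lambda$.

**Step 2: Choosing representatives.** Scan $X$ by nondecreasing radius. When $x$ is scanned, call a group with root $c$ *taken for $x$* if $c$ is near $x$ and the group contains both $x$ and an earlier representative $\rho$ with $d(\rho,c)\le ar_x$. We call $\rho$ a *witness*. The point $x$ becomes a *representative* if the groups taken for it have weight less than $1/100$.

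Let $\kappa(x,c)=\max\{d(x,c),ar_x\}$. Among the representatives in a group with root $c$, the one minimizing $\kappa(\cdot,c)$ is the *host*, with ties broken in favor of the earlier one. The others are *guests*.

Suppose $x$ is a guest and $c$ is near $x$. Then $\kappa(x,c)=ar_x$, so the host precedes $x$ and the group is taken for $x$. Therefore

$$\text{every representative is a guest in groups of total weight at most }1/50.\tag{6}$$

**Step 3: Forming preliminary clusters.** Take a second sample $\mathcal F_2$. For a non-representative $x\in X$, the groups taken for $x$ with root outside $X$ have weight at least $1/200$. So with high probability $\mathcal F_2$ contains one of them. Let $c(x)$ be its root. We give every non-representative a *parent*:

- The parent of $x\in X$ is $c(x)$.
- If $c=c(x)$ for some $x$, choose such an $x$ of smallest radius, and let $\rho$ be a witness in its group. The parent of $c$ is $\rho$ if $\kappa(\rho,c)\le2a^2r_c$, and $\pi(c)$ otherwise.
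- Every other $v$ has the parent $\pi(v)$.

**Lemma 12.** *Following parents from any $v$ leads to a representative $\mathrm{home}(v)$ with $D(v,\mathrm{home}(v))\le Cr_v$, where $C=4a^2$.*

*Proof.* We first show $D(x,\mathrm{home}(x))\le4ar_x$ for $x\in X$, by induction along the scan. This is clear for representatives. Otherwise let $c=c(x)$. Then $d(x,c)\le ar_x$, and the witness $\rho$ chosen for $c$ satisfies $\kappa(\rho,c)\le ar_x$.

If $\rho$ is the parent of $c$, then $D(x,\rho)\le(2a+1)r_x$. If not, then $2a^2r_c<ar_x$, and hence $D(c,\pi(c))\le ar_c<r_x/2$. So $\pi(c)$ precedes $x$, and induction gives

$$D(x,\mathrm{home}(x))\le ar_x+r_x/2+2ar_x\le4ar_x .$$

Now let $v\notin X$. If its parent is $\pi(v)$, then $D(v,\mathrm{home}(v))\le4aD(v,\pi(v))\le4a^2r_v$. Otherwise its parent is a witness $\rho$, and $D(v,\rho)\le2\kappa(\rho,v)\le4a^2r_v$. ∎

Once the cores are available, we define a *preliminary cluster* $V_x$ for each representative $x$. Every core of $\mathcal F_1$ or $\mathcal F_2$ goes to the home of its root. Every remaining vertex goes to its own home.

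Each $V_x$ is connected. Indeed, parents are roots and thus lie in no core. Of a vertex and its parent, one is a member of a sampled group rooted at the other, so they are adjacent or joined through the core of that group. The same argument shows that $V_x$ stays connected if we remove vertices that are neither roots nor in cores of $\mathcal F_1$ or $\mathcal F_2$. In particular, the core vertices of $\mathcal F_3$ can be taken out of their preliminary clusters.

Define

$$\Phi=\sum_vr_v+\sum_{\varphi\in\mathcal F_1,\mathcal F_2}\mathrm{pr}(\varphi),\qquad N_x=|\mathrm{home}^{-1}(x)|+\sum_{\substack{\varphi=(c,\theta)\in\mathcal F_1,\mathcal F_2\\ \mathrm{home}(c)=x}}\ell_\varphi(V).$$

These numbers do not depend on the cores, and $\mathbb E\,\Phi\le12\,\mathrm{OPT}_\lambda$. Lemma 12 implies $D(u,\mathrm{home}(c))\le C\,D(u,c)$ for all $u$ and $c$. Taking expectations over the cores, with failed runs counted as zero, we get

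$$\mathbb E|V_x|\le N_x,\qquad\mathbb E\sum_x\sum_{u\in V_x}d(u,x)\le C\Phi,\qquad\sum_xN_xr_x\le C\Phi.\tag{7}$$

**Step 4: Reducing to $k$ clusters.** Suppose there are $k+s$ representatives. If $s\le0$, we keep the preliminary clusters and let $\mathcal F_3$ be empty. So let $s\ge1$, and let $n_\varphi$ be the number of guests of $\varphi$. Every representative lies in groups of weight at least $1-n^{-2}$, and all groups together weigh at most $k$. Thus

$$\sum_\varphi w_\varphi n_\varphi\ge s-1/n\ge2s/3 .$$

The *fee* of a guest $x$ in a group $\varphi$ with root $c$ is $N_xD(x,c)$. Give the pair $(x,\varphi)$ the weight $w_\varphi$. By (4) and (7), the weighted sum of all fees is at most $2C\Phi$. Call a group *small* if $n_\varphi\le s$, and *large* otherwise.

*Case 1: The pairs with small groups have weight at least $s/3$.* Call such a pair *cheap* if its fee is at most $12C\Phi/s$. The cheap pairs have weight at least $s/6$. Let $\mathcal F_3$ be a third sample. A representative is *found* once it forms a cheap pair with a drawn group.

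While fewer than $3s$ representatives are found, (6) shows that the cheap pairs of the others weigh at least $s/6-3s/50\ge s/10$. The next draw then finds at least $s/(10k)$ new representatives in expectation, and never more than $s$. By (2), at least $3s$ are found, except with probability $e^{-\Omega(h)}$.

For each found $x$, fix such a group $\varphi_x$ and let $c$ be its root. Let $\mathrm{succ}(x)$ be $\mathrm{home}(c)$ if this differs from $x$, and the host of $\varphi_x$ otherwise. In both cases

$$d(c,\mathrm{succ}(x))\le aC\,r_c.\tag{8}$$

In the first case this is Lemma 12. In the second, $d(c,\mathrm{succ}(x))\le\kappa(x,c)\le aD(c,x)\le aCr_c$.

The graph with edges $\{x,\mathrm{succ}(x)\}$ is 3-colorable, since no subgraph has more edges than vertices. So we can choose $s$ found representatives, none of which is the successor of another. For each chosen $x$, we move the core of $\varphi_x$ to the cluster of its root and merge $V_x$ into $V_{\mathrm{succ}(x)}$.

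One of these two clusters contains the root and the core of $\varphi_x$, and the representative of the other is a member of $\varphi_x$. Hence the result is connected, and $k$ clusters remain. By (8), the expected cost grows by at most $aC$ times the sum of the chosen fees and the prices of $\mathcal F_3$. The chosen fees sum to at most $12C\Phi$.

*Case 2: The pairs with large groups have weight at least $s/3$.* By (5) and averaging, there is a large group $\varphi$ whose price and fees sum to $O(n_\varphi\Phi/s)$. Let $\mathcal F_3$ consist of this group. Write $c$ for its root and $B$ for its core.

Take a spanning tree of $G[B\cup\{c\}]$ rooted at $c$. Attach each guest as a new leaf to a neighbor in the tree, or to $c$ if the guest is $c$ itself. Charge $D(u,c)$ to each $u\in B$, and $|V_x|D(x,c)$ to each guest $x$. The expected total charge is $O(n_\varphi\Phi/s)$.

Repeatedly take a lowest vertex $z$ with more than $s$ guests below it. Collect subtrees of children of $z$ until they contain between $s+1$ and $2s$ guests, and remove them as one *piece* with *top* $z$. This yields at least $\max\{1,(n_\varphi-s)/(2s)\}\ge n_\varphi/(3s)$ disjoint pieces. So the piece of smallest charge has expected charge $O(\Phi)$.

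Form one cluster from the top $z$ of this piece, its core vertices, and the clusters $V_x$ of its guests. If $z=c$, include $V_{\mathrm{home}(c)}$ as well. This cluster is connected, and at most $k$ clusters remain.

We first measure its cost with respect to $\mathrm{home}(c)$. By Lemma 12, the cost grows by at most $C$ times the charge of the piece, plus the cost of $z$. Since $y^c_z>0$, the latter is at most $\Delta+Cr_c=O(\mathrm{OPT}_\lambda)$. As the center we use the point of the cluster closest to $\mathrm{home}(c)$, which at most doubles its cost.

*Proof of Theorem 3.* By Lemma 11, the chosen groups form a sparse sequence with high probability, so Lemma 10 provides their cores. For the correct $\Delta$, a run fails with probability $o(1)$. Counting failed runs as zero, its expected cost is $O(\mathrm{OPT}_\lambda)$ by (7) and Step 4. By Markov's inequality, the best of $O(\log n)$ runs for each candidate $\Delta$ has cost $O(\mathrm{OPT}_\lambda)$ with high probability.

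If there are fewer than $k$ clusters, we repeatedly turn a non-center leaf of a spanning tree of some cluster into a singleton cluster. This does not increase the cost. ∎

### 2.4 Proofs of the Corollaries

*Proof of Corollary 5.* Choose $b=\log^{O(1)}n$ with $b>\lceil\log(nb)\rceil^{452}$. Replace each vertex by a clique of $b$ copies at the same position, and join all copies of adjacent vertices. The copies of a connected set induce a $(b-1)$-connected graph. So Theorem 3 partitions the copies into $k$ connected clusters of cost $O(b\cdot\mathrm{OPT})$.

Each original vertex now joins the cluster of a uniformly random one of its copies. The expected cost is $O(\mathrm{OPT})$. Moving each center to the closest vertex of its cluster at most doubles it.

Let $Q_i$ be the set of vertices with a copy in cluster $i$. It is connected in $G$, and each of its vertices joins cluster $i$ independently with probability at least $1/b$. Put $t_0=\lceil4b\ln n\rceil$. If $|Q_i|\le t_0$, then cluster $i$ is a clique of $G^{t_0}$. Otherwise every vertex of $Q_i$ has at least $t_0$ vertices of $Q_i$ within $t_0$ hops, and one of them joins cluster $i$ except with probability $n^{-4}$. Hence all clusters are connected in $G^{2t_0+1}$ with high probability. Repetition gives the cost bound with high probability. ∎

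*Proof of Corollary 6.* Choose $c_i\in T_i$. By Lemma 7, linear programming finds vectors $y^{c_i}\in\mathcal P_{c_i}$ that equal $1$ on $T_i$ and satisfy $\sum_iy^{c_i}_u\le1$ for all $u$.

The groups $(c_i,1)$ form a sparse sequence: each test is positive on at most one root, and the loads sum to at most $2\sigma$ at every vertex. Lemma 10 gives disjoint cores $B_i$. The core $B_i$ lies in the support of $y^{c_i}$, so it avoids $T_j$ for $j\ne i$. Thus the sets $T_i\cup B_i$ are disjoint and connected. ∎

## References

1. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
2. É. Bamas, S. Li, L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490.
3. K. Censor-Hillel, M. Ghaffari, F. Kuhn. A new perspective on vertex connectivity. *SODA*, 2014.
4. M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the k-median problem. *STOC*, 1999.
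5. K. Chatterjee, R. Rezvan, A. Vakilian. A configuration-LP framework for connected k-median clustering. arXiv:2608.28081.
6. J. Cheriyan, M. Salavatipour. Packing element-disjoint Steiner trees. *ACM Transactions on Algorithms*, 2007.
7. L. Drexler, J. Eube, K. Luo, D. Reineccius, H. Röglin, M. Schmidt, J. Wargalla. Connected k-center and k-diameter clustering. arXiv:2211.02176.
8. J. Eube, K. Luo, D. Reineccius, H. Röglin, M. Schmidt. Connected k-median with disjoint and non-disjoint clusters. arXiv:2507.02774.
9. J. Eube, H. Röglin. New algorithms and hardness results for connected clustering. arXiv:2511.19085.
10. R. Ge, M. Ester, B. Gao, Z. Hu, B. Bhattacharya, B. Ben-Moshe. Joint cluster analysis of attribute data and relationship data. *ACM TKDD*, 2008.
11. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
12. N. Gupta, A. Pancholi, Y. Sabharwal. Clustering with internal connectedness. *WALCOM*, 2011.
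13. J. Moody, D. White. Structural cohesion and embeddedness. *American Sociological Review*, 2003.
14. J. Peng, Y. Wei. Approximating k-means-type clustering via semidefinite programming. *SIAM Journal on Optimization*, 2007.
15. S. Rao, S. Zhou. Edge disjoint paths in moderately connected graphs. *SIAM Journal on Computing*, 2010.
16. D. Sleator, R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.

## A Feasibility of the Connectivity Constraints

Let $G[H]$ be $\lambda$-connected, and let $R$ contain every vertex of $H$ independently with probability $p$. The constructions in this appendix are used only in the analysis. The first lemma is a version of a result of [3], and we include their layering argument for completeness.

**Lemma 13.** *With probability at least $3/4$, $R$ is a connected dominating set of $G[H]$.*

*Proof.* Supersets of connected dominating sets are again such sets. So it suffices to consider the union of $L+1$ independent samples of rate $p_0=p/(L+1)$. We have $\lambda p_0^2\ge3\ln n$. All degrees are at least $\lambda$, so the first sample is dominating with probability at least $1-n^{-2}$.

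Let the current union $S$ be dominating and disconnected, and let $Q$ be one of its components. By Menger's theorem, there are $\lambda$ internally disjoint paths from a vertex of $Q$ to a vertex of $S\setminus Q$. On each path, take the first vertex that has a neighbor in $S\setminus Q$. It is an inner vertex, and by domination its predecessor lies in $Q$ or has a neighbor there. Thus each path has at most two inner vertices whose addition joins $Q$ to another component.

The next sample contains one of these $\lambda$ disjoint sets, except with probability $n^{-3}$. It creates no new component. So with high probability each of the $L$ further samples at least halves the number of components, until one is left. ∎

**Lemma 14 (Cutting lemma).** *Let $\mathcal A$ be a multiset of simple paths, determined by $R$, whose total length is at most $n^2$ and whose inner vertices lie in $R$. The paths can be cut at inner vertices into pieces, depending on $R$, so that:*

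- *(a) With probability at least $1-n^{-18}$, every path is cut fewer than $20L$ times.*
- *(b) For all $v,w,u$, the expected number of $v$–$w$ pieces with inner vertex $u$ is at most $q$ times the expected number of $v$–$w$ pieces, plus $n^{-13}$.*

*Proof.* We proceed in rounds. Initially all paths are *active*. In round $i$ we construct a deterministic set $J=J_i(v,w)$ for each pair $v,w$.

Let $m(J)$ be the expected number of active $v$–$w$ paths with no inner vertex in $J$. Start with $J=\emptyset$. While $m(J)>n^{-14}$ and some $u$ satisfies $m(J\cup\{u\})<(1-q)m(J)$, add $u$ to $J$. Since $m(\emptyset)\le n^2$, we end with $|J|\le17L/q$.

The active $v$–$w$ paths with no inner vertex in $J$ become pieces. Each of the others is cut at one of its inner vertices in $J$, and both parts remain active for the next round. After $n$ rounds no path is active. By the stopping rule, the pieces of one round satisfy (b) with additive term $n^{-14}$. Summing over the rounds proves (b).

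For (a), suppose that a path is cut at least $s=20L$ times. Its cuts form a binary tree. Take a subtree of $s$ nodes that contains the first cut. There are at most $n^2$ choices for the ends of the path and at most $4^s$ shapes for the subtree.

Given these, the cut vertex at each node lies in a set $J_i(v,w)$ that is determined by the cut vertices of its ancestors. The $s$ cut vertices are distinct and all lie in $R$. So the probability that some path is cut $s$ times is at most

$$n^2\,(4\cdot17L\,p/q)^s\le n^22^{-s}\le n^{-18}.\qquad∎$$

*Proof of Lemma 7.* Scaling all variables by $\beta\le1$ preserves the constraints, so assume $\beta=1$.

If $R$ is a connected dominating set, choose a spanning tree $T$ of $G[H]$ whose vertices of degree at least two lie in $R$. Root it at $c$ and take its heavy-path decomposition [16]. The *basic paths* are the light edges and, on each heavy path $w_0,w_1,\dots$, the subpaths from $w_{i2^j}$ to $w_{(i+1)2^j}$ for $i,j\ge0$. They have three properties:

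- Every path to $c$ in $T$ is a concatenation of $O(L^2)$ basic paths.
- Every vertex is an inner vertex of at most $L$ basic paths.
- Their total length is at most $n^2$.

If $R$ is not a connected dominating set, there are no basic paths.

Apply Lemma 14 to the basic paths, and call the resulting multiset $\mathcal A_L$. For $t=L,\dots,1$, cut each path of $\mathcal A_t$ with at least two edges in the middle, and then apply Lemma 14 to obtain $\mathcal A_{t-1}$. Paths in $\mathcal A_t$ have at most $2^t$ edges. We represent each of them by the link of level $t$ between its ends. This is valid for $t=0$, because those paths are edges of $G$.

Let $\mathcal G$ be the event that $R$ is a connected dominating set and that (a) holds in all $L+1$ applications. Then $\Pr[\mathcal G]\ge1/2$. We define the variables as expectations conditioned on $\mathcal G$:

- $x_e$ is the expected number of paths represented by $e$.
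- $f_e$ is the expected sum of the decompositions of these paths into links of the next lower level. Each decomposition has $O(L)\le h$ links.
- For $v\in H\setminus\{c\}$, the flow $f_v$ takes the edge from $v$ to its parent. It then follows the links of $\mathcal A_L$ that make up the rest of the path to $c$. These are $O(L^3)\le h$ links in total.

All inner vertices lie in $R$, and $\Pr[u\in R\mid\mathcal G]\le2p$. This gives (P1). Each path of $\mathcal A_{t-1}$ comes from one path of $\mathcal A_t$, and a vertex $u\in R$ is a cut vertex at most $L$ times. Since $2pL\le q$, this gives (P3).

For (P2), let $M_e$ count the paths represented by $e$, and let $M_{e,u}$ count those with inner vertex $u$. Outside $\mathcal G$, we have $M_e=0$ unless (a) has failed. So Lemma 14(b) yields

$$\mathbb E[M_{e,u}]\le q\,\mathbb E[M_e\mathbf 1_{\mathcal G}]+(L+1)n^{-16}+n^{-13}.$$

Dividing by $\Pr[\mathcal G]$ gives $f_e(u)\le qx_e+n^{-11}$. ∎

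## B Proof of the Linking Lemma

If all sources chose their paths independently, popular vertices would be occupied almost surely. We therefore stop a path when it reaches a vertex that earlier sources visit much more often. From there it continues backwards along a path of an earlier source. Only a few paths are made available for this purpose.

**Legs.** We process the sources in order and maintain numbers $A_j(u)$, starting with $A_1(u)=0$.

Consider the paths of $\mu_j$ one by one. *Stop* a path at its first inner vertex $u$ for which the total probability of the paths of $\mu_j$ stopped at $u$, including this one, is at most $A_j(u)/K$. The part up to $u$ is a *leg* of $j$. If there is no such vertex, the whole path is a *complete* leg. A leg $P$ inherits the probability $\mu(P)$ of its path, and it *passes* its own inner vertices.

Let $b_j(u)$ be the total probability of the legs of $j$ that pass $u$ or stop at $u$. We say that $j$ is *registered* at $u$ if $b_j(u)>A_j(u)/K'$. In this case set $A_{j+1}(u)=A_j(u)+b_j(u)$. Otherwise set $A_{j+1}(u)=A_j(u)$. Write $A(u)=A_{m+1}(u)$.

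If a leg of $j$ passes $u$, then $b_j(u)>A_j(u)/K$, so $j$ is registered at $u$. The *body* of a leg of $j$ consists of the vertices it passes, together with its stopping vertex if $j$ is registered there. Thus $A_j(u)$ is the total probability of the legs of earlier sources whose body contains $u$. The last registration at $u$ shows that

$$A(u)\le\min\Big\{\sum_j\mu_j(u),\ 2K'\max_j\mu_j(u)\Big\}\le8K'q\le\sigma.\tag{9}$$

After the first registration, the value at $u$ is at least $n^{-4}$. Each further registration multiplies it by more than $1+1/K'$, and by more than $1+1/K$ if a leg of that source passes $u$. Hence

$$\text{at most }hK'\text{ sources are registered at }u,\text{ and at most }hK\text{ have a leg passing }u.\tag{10}$$

**Routes and tests.** A random *route* of $j$ is obtained as follows. Choose a leg $P$ of $j$ with probability $\mu(P)$. If it is complete, it forms the route. If it stops at $u$, also choose a leg $P'$ of an earlier source whose body contains $u$, with probability $\mu(P')/A_j(u)$.

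The *footprint* of the route consists of the body of $P$ and, if $P'$ exists, the body and the source of $P'$. Let $g_j(w)$ be the probability that $w$ lies in the footprint. Clearly $g_j(V)\le3h$.

By the stopping rule, a given $P'$ is chosen with probability at most $h\mu(P')/K$. So

$$g_j(w)\le4q+(h/K)(A(w)+1)\le\gamma,$$

and $g_j$ is a test. A route is *free* if its footprint avoids $U$. The free routes of $j$ have total probability at least $1-1/h$.

**The procedure.**

1. Every leg $P'$ whose body and source avoid $U$ becomes a *spare*, independently with probability $\sigma\mu(P')$.
2. Assign weights $\omega$ to the routes. A free complete leg $P$ gets weight $\mu(P)$. A free route $(P,P')$ of $j$, where $P$ stops at $u$, gets weight $\mu(P)/(\sigma A_j(u))$ if $P'$ is a spare. All other routes get weight $0$. Let $\Omega_j$ be the total weight of the routes of $j$. Fail if some $\Omega_j<1-2/h$.
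3. Every $j$ independently picks a route with probability $\omega/\Omega_j$. The first leg of this route is *chosen*.
4. Let $F$ consist of the links of all chosen and spare legs. Let $B$ consist of their bodies and of the sources of the spares. Fail if (b) is violated.

By construction $B\cap U=\emptyset$. The expected weight of a free route equals its probability, so $1-1/h\le\mathbb E\,\Omega_j\le1$. The variable $\Omega_j$ is a constant plus independent contributions of the possible spares, each at most $h/(\sigma K)=h^{-24}$. By (2), step 2 fails with probability $e^{-\Omega(h)}$.

**Proof of (a).** Follow the chosen leg of $v_j$. If it is complete, it ends in $Z$, at $c$ or at an earlier source. Otherwise it ends in the body of a spare, and following this spare backwards leads to an earlier source that lies in $B$. In both cases all vertices after $v_j$ lie in $B\cup Z$. By induction on $j$, the walk can be continued to $c$ inside $B\cup Z$.

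Every vertex of $B\cup Z$ lies on one of these walks, equals $c$, or lies in the body of a spare. In the last case it is joined inside $B$ to the source of that spare.

**Proof of (c) and (d).** A leg $P$ is chosen with probability at most $\mu(P)/(1-2/h)$, and it is a spare with probability at most $\sigma\mu(P)$. So it is used with probability at most $(1+4/h)\mu(P)$. This proves the first part of (d).

A source has a spare with probability at most $\sigma$, so (9) gives (c).

If $e$ is never a first link, then every leg containing $e$ passes one of its ends. By (10), such legs belong to at most $2hK$ sources. This proves the second part of (d).

**Proof that (b) rarely fails.** Fix a test $g$. The body and source of one spare have $g$-value at most $2h\gamma$. By (9), the expected total over all spares is at most $\sigma\sum_ug(u)(A(u)+1)\le6h^{-4}$. By (1), the total is at most $13h^{-4}$, except with probability $e^{-h}$.

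For the chosen legs, let $Y$ be the sum over all routes of $\omega$ times the $g$-value of the body of the first leg. Then

$$\mathbb E\,Y\le\sum_ug(u)A(u)\le3h^{-4}.$$

Again $Y$ is a constant plus independent contributions of the possible spares. To bound the contribution of one spare $P'$, fix a vertex $u$ of its body and consider the routes $(P,P')$ in which $P$ stops at $u$.

- A source registered at $u$ contributes at most $h\gamma/(\sigma K)$. By (10), there are at most $hK'$ such sources.
- If $j$ is not registered at $u$, its legs stopping at $u$ have probability at most $A_j(u)/K'$. Their bodies lie in the set $\Pi_j$ of vertices passed by legs of $j$. So $j$ contributes at most $g(\Pi_j)/(\sigma K')$. By (10), $\sum_jg(\Pi_j)\le3h\cdot hK$.

There are at most $h$ choices of $u$, so $P'$ contributes at most

$$\frac{h^3K'\gamma}{\sigma K}+\frac{3h^3K}{\sigma K'}=h^{-5}+3h^{-7}\le2h^{-5}.$$

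By (1), $Y\le8h^{-4}$ except with probability $e^{-h}$.

Condition on spares for which this holds and step 2 succeeds. The $g$-values of the bodies of the chosen legs are then independent and at most $h\gamma$ each. Their total expectation is at most $9h^{-4}$. By (1), their sum is at most $19h^{-4}$, except with probability $e^{-h}$.

Hence $g(B)\le40h^{-4}$ except with probability $3e^{-h}$. A union bound over the list completes the proof of Lemma 8. ∎

## C Hardness Result

We modify the reduction from 3-SAT in [8]. Each literal is represented by a block of vertices, and its value is read off by majority.

*Proof of Theorem 4.* Take a formula with three distinct literals per clause. Let $N$ be the number of variables plus the number of clauses, which we may assume to be large. Put $b=\lceil\log N\rceil$ and $m=N^{\lceil10/\varepsilon\rceil}$. All points lie on a line.

- At position $1$, each literal has a *block* of $2b-1$ vertices. All block vertices together form a clique. Their number is $\tau\le N^2$.
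- At position $0$, we place a *family* of $m$ vertices for each clause and each way of choosing $b$ vertices from each of its three blocks. The vertices of the family are adjacent exactly to the $3b$ chosen vertices.
- At position $2$, we do the same for each variable, using the blocks of its two literals.

There are at most $N2^{6b}\le64N^7$ families, so $m\le n\le65mN^7$. In particular, $b\ge\alpha\log n$ for some $\alpha=\alpha(\varepsilon)>0$.

Suppose the formula is satisfiable. One cluster consists of the points at position $0$ and the blocks of the true literals. The other cluster consists of all remaining points. Each cluster is a clique on more than $b$ vertices, together with vertices that have at least $b$ neighbors in this clique. So both are $b$-connected. With centers at positions $0$ and $2$, the cost is $\tau$.

Conversely, consider any solution of cost less than $m$. Every family contains a vertex that pays nothing. So the centers are at positions $0$ and $2$, and we call their clusters left and right. There are at least two families on each side, so neither cluster is a singleton. By connectivity, every family has a neighbor in the cluster of its own side.

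Call a literal true if at least $b$ vertices of its block are in the left cluster. Otherwise at least $b$ are in the right cluster. If a clause had no true literal, one of its families would have no neighbor in the left cluster. If both literals of a variable were true, one of its families would have no neighbor in the right cluster. Hence the true literals extend to a satisfying assignment.

For an unsatisfiable formula we therefore have

$$\mathrm{OPT}/\tau\ge m/N^2\ge n/(65N^9)\ge n^{1-\varepsilon},$$

where the last step uses $n^\varepsilon\ge N^{10}$. ∎
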